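# A short proof of the upper bound for density estimation on an unknown submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berenfeld and Hoffmann showed that a β-Hölder density on an unknown α-Hölder submanifold of dimension $d$, with reach bounded below, can be estimated at a point by a kernel method at the rate $n^{-s/(2s+d)}$, where $s=\beta\wedge(\alpha-1)$. We give a short proof, based on calculus and the definition of the reach. Once the support and the density are replaced by their Taylor polynomials, the mean of the estimator becomes a smooth function of the bandwidth, and one finite difference removes the bias. For radial kernels and $\alpha\ge2$, a further integration by parts improves the exponent to $s=\beta\wedge\alpha$.

**Mathematics Subject Classification:** 62G07, 62C20.

**Keywords:** kernel density estimation, submanifolds, reach, bias reduction.

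## 1 Introduction

### 1.1 Motivation

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^D$ whose common law is carried by a $d$-dimensional submanifold $M$. The quantity of interest is the density of this law at a given point $x_0\in M$. One hopes for an accuracy governed by $d$ rather than $D$, even when $M$ is unknown.

For a known manifold, the problem was studied by Hendriks (1990) and Pelletier (2005). For an unknown one, kernels built on the ambient distance have a second-order bias; see Coifman and Lafon (2006), Ozakin and Gray (2009) and, more recently, Kendrick (2025) and Bae and Polonik (2026). The uniform bound for arbitrary smoothness of both density and support is due to Berenfeld and Hoffmann. It is Theorem 2 of the talk Berenfeld (2020), whose notation we use, and Theorem 3.1 of Berenfeld and Hoffmann (2021), henceforth [BH].

The proof in [BH] controls the injectivity radius and the successive derivatives of the exponential map. It then expands the mean of the estimator in powers of the bandwidth, with bounds on the coefficients and on the remainder, and cancels the terms one at a time with recursively defined kernels. For related problems, Divol (2022) uses Taylor expansions and moment conditions on the kernel and its derivatives, and Rosa and Rousseau (2024) expand the density and the volume element separately.

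### 1.2 Main results

We reprove the theorem for all smoothness indices and all $L^p$ risks. No lower bound on the density is needed, and the constants do not depend on $D$. From [BH] we keep the use of normal coordinates and the idea of combining several bandwidths. There are two simplifications.

- **The kernel, the metric and the volume element are never expanded.** A Lipschitz estimate compares the mean of the estimator with the same integral for a polynomial chart and a polynomial density. The latter is smooth in the bandwidth down to zero, by the chain rule. No coefficients or remainders have to be tracked through compositions and products.
- **No Riemannian comparison estimate is used.** A connectedness argument shows that one chart covers the support near $x_0$. It takes the place of bounds on the injectivity radius, geodesic distances and volumes. A single change of variables then handles both the bias and the stochastic term.

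The proof also locates the loss of one derivative on $M$, and shows that radial kernels avoid it (Theorem 3.2). For $\alpha=\beta=2$, this agrees with a remark of Kendrick (2025) on $C^2$ supports. To our knowledge it is new for general smoothness.

The individual devices are classical. Combining bandwidths goes back to Richardson extrapolation and to Schucany and Sommers (1977), and the binomial weights used below appear in Kerkyacharian, Lepski and Picard (2001). Polynomial approximation of a submanifold is central to Aamari and Levrard (2019). Projecting a chord onto a set of positive reach is standard in the theory founded by Federer (1959). Theorem 3.2 rests on the usual computation of the first variation of area (Simon, 1983).

### 1.3 Organisation of the paper

Section 2 describes the model. Section 3 states the results and derives them from one proposition, which is proved in Appendix A.

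## 2 A statistical model for manifold-supported data

### 2.1 Hölder classes, volume and reach

Balls $B(x,r)$ are open and Euclidean, and linear and multilinear maps carry the operator norm. For $\gamma>0$ and $k=\lceil\gamma-1\rceil$, the Hölder coefficient of a $k$ times differentiable map $g$ on a ball is
$$|g|_\gamma=\sup_{v\ne w}\frac{\|d^kg(v)-d^kg(w)\|}{\|v-w\|^{\gamma-k}}.$$

Let $M\subset\mathbb R^D$ be a compact smooth submanifold of dimension $d$ without boundary. Its volume measure $\mu_M$ is the restriction of the Hausdorff measure $\mathcal H^d$ to $M$. In an injective $C^1$ parametrization $\phi$, this measure has density $J(d\phi)$, where
$$J(L)=\sqrt{\det L^*L}.$$

The reach $\tau_M$ is the supremum of the $r$ such that every point $y$ at distance less than $r$ from $M$ has a unique nearest point $\mathrm{pr}_M(y)$ in $M$. By compactness and uniqueness, $\mathrm{pr}_M$ is continuous where it is defined.

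Concerning $\exp_x:T_xM\to M$, we only use that $\|\exp_x(v)-x\|\le\|v\|$ and that its differential at $0$ is the inclusion of $T_xM$ in $\mathbb R^D$.

### 2.2 The model

Fix $x_0\in\mathbb R^D$, $1\le d<D$, $\alpha>1$, $\beta>0$, positive numbers $\rho,\tau,A,B$, and $0\le f_{\min}<f_{\max}$.

**Definition 2.1.** A probability measure $P$ belongs to $\Sigma^d_{\alpha,\beta}$ if $P=f_P\,\mu_M$, where $M$ is a submanifold as above containing $x_0$, and:

1. $\tau_M\ge\tau$, and $|\exp_x|_\alpha\le A$ for all $x\in M$;
2. $f_{\min}\le f_P\le f_{\max}$, and $|f_P\circ\exp_x|_\beta\le B$ for all $x\in M$.

The Hölder coefficients are taken on the ball of $T_xM$ with centre $0$ and radius $\rho$.

**Remark 2.2.** This is the model of the talk, without the requirement that $M$ be connected. In [BH], the letter $\alpha$ stands for our $\alpha-1$, and the Hölder conditions are imposed up to the injectivity radius. That radius is at least $\pi\tau$ when $\tau_M\ge\tau$ (Alexander and Bishop, 2006; Aamari and Levrard, 2019, Lemma A.1), so their class is contained in ours with $\rho=\pi\tau$. This fact serves only to compare the two definitions. In the limiting cases $\alpha=1$ or $\beta=0$, the claimed rate is $1$ and the zero estimator attains it.

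## 3 Estimation of the density at a point

### 3.1 Main results

Let $K:\mathbb R^D\to\mathbb R$ be smooth, vanish outside $B(0,1)$, and have integral $1$ on every $d$-dimensional linear subspace. For an integer $m\ge1$, put
$$\widehat f_h=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x_0}{h}\Big),\qquad \widehat f_{h,m}=\sum_{j=1}^m(-1)^{j-1}\binom mj\widehat f_{jh}.$$
Thus $\widehat f_{h,m}$ is the kernel estimator with bandwidth $h$ and kernel
$$K_m(y)=\sum_{j=1}^m(-1)^{j-1}\binom mj j^{-d}K(y/j).$$

All constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d,\alpha,\beta,\rho,\tau,A,B,f_{\max},m,p$ and on bounds for $K$ and its derivatives up to order $m\vee2$. For $K(y)=\kappa(\|y\|^2)$ with a fixed smooth profile $\kappa$, they are therefore independent of $D$.

**Theorem 3.1** (Upper bound of Berenfeld and Hoffmann). *Let $s=\beta\wedge(\alpha-1)$, $m\ge s$ and $h=n^{-1/(2s+d)}$. For all $p\ge1$ and $n\ge1$,*
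$$\sup_{P\in\Sigma^d_{\alpha,\beta}}\mathbb E_{P^{\otimes n}}\big[|\widehat f_{h,m}-f_P(x_0)|^p\big]^{1/p}\lesssim n^{-s/(2s+d)}.$$

The exponent equals $\frac{\beta}{2\beta+d}\wedge\frac{\alpha-1}{2(\alpha-1)+d}$, as in the talk.

**Theorem 3.2** (Radial kernels). *If $\alpha\ge2$ and $K$ is radial, Theorem 3.1 also holds with $s=\beta\wedge\alpha$.*

In particular, the classical rate $n^{-\beta/(2\beta+d)}$ is attained as soon as $\alpha\ge\beta\vee2$, and the rate of Theorem 3.1 is not minimax when $2\le\alpha<\beta+1$. We make no claim of optimality when $\alpha<\beta$.

### 3.2 Kernel estimation

All the geometry is contained in the following statement.

**Proposition 3.3.** *Let $s$ be as in Theorem 3.1, or as in Theorem 3.2 under the assumptions of that theorem. There is a constant $h_0>0$ such that, for every $P\in\Sigma^d_{\alpha,\beta}$:*

*(i) $P(B(x_0,t))\lesssim t^d$ for $0<t\le h_0$;*

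*(ii) there is a smooth function $G$ on $[0,h_0]$ with*
$$G(0)=f_P(x_0),\qquad |G^{(m)}(t)|\lesssim1,\qquad|\mathbb E\widehat f_t-G(t)|\lesssim t^s\qquad(0<t\le h_0).$$

*Proof of Theorems 3.1 and 3.2.* We must bound the risk by a multiple of $h^s$. If $mh>h_0$, then both $|\widehat f_{h,m}|$ and $f_P(x_0)$ are $\lesssim1\lesssim h^s$. So assume $mh\le h_0$.

*Bias.* By (ii), and by $m$ applications of the fundamental theorem of calculus,
$$\begin{aligned}f_P(x_0)-\mathbb E\widehat f_{h,m}&=\sum_{j=0}^m(-1)^j\binom mjG(jh)+O(h^s)\\&=(-1)^m\int_{[0,h]^m}G^{(m)}(t_1+\dots+t_m)\,dt_1\cdots dt_m+O(h^s).\end{aligned}$$
This is $O(h^m+h^s)=O(h^s)$.

*Stochastic term.* By Jensen's inequality, we may take $p$ to be an even integer. Let $Z_i$ be $K_m((X_i-x_0)/h)$ minus its mean. Then $|Z_i|\lesssim1$, so (i) gives
$$\mathbb E|Z_i|^\ell\lesssim\mathbb EZ_i^2\lesssim P(B(x_0,mh))\lesssim h^d\qquad(2\le\ell\le p).$$
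In the expansion of $\mathbb E(\sum_iZ_i)^p$, a term vanishes if some index occurs exactly once. Every other term involves $k\le p/2$ distinct indices. For each $k$ there are $O(n^k)$ such terms, each of size $O(h^{dk})$. Since $nh^d=h^{-2s}\ge1$, the total is $O((nh^d)^{p/2})$. Hence
$$\mathbb E\big[|\widehat f_{h,m}-\mathbb E\widehat f_{h,m}|^p\big]^{1/p}\lesssim(nh^d)^{-1/2}=h^s.\qquad\square$$

**Remark 3.4.** The recursive kernel of [BH] is covered too. It is a finite sum $\sum_jc_j\lambda_j^{-d}K(\cdot/\lambda_j)$ with $\sum_jc_j=1$ and $\sum_jc_j\lambda_j^k=0$ for $1\le k<m$. Taylor's formula gives $\sum_jc_jG(\lambda_jh)=G(0)+O(h^m)$, and the rest of the proof is unchanged.

## Appendix A. Proof of Proposition 3.3

Translate so that $x_0=0$. Write $T=T_0M$ and $U_r=T\cap B(0,r)$, and let $\iota:T\to\mathbb R^D$ be the inclusion. Put $\phi=\exp_0$ and $g=f_P\circ\phi$. Theorem 3.1 needs only Sections A.1 and A.2.

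### A.1 One chart is enough

Let $\bar\phi$ and $\bar g$ be the Taylor polynomials of $\phi$ and $g$ at $0$, of orders $\lceil\alpha-1\rceil\ge1$ and $\lceil\beta-1\rceil$. For $v\in U_\rho$, Taylor's formula gives
$$\|(\phi-\bar\phi)(v)\|\le A\|v\|^\alpha,\quad\|d(\phi-\bar\phi)(v)\|\le A\|v\|^{\alpha-1},\quad|(g-\bar g)(v)|\le B\|v\|^\beta.\tag{1}$$

Since $\|\phi\|\le\rho$ and $|g|\le f_{\max}$ on $U_\rho$, both polynomials are $O(1)$ there. All norms on polynomials of bounded degree in $d$ variables are equivalent, so
$$\|d^j\bar\phi(0)\|+\|d^j\bar g(0)\|\lesssim1\quad\text{for all }j.\tag{2}$$
For $\bar\phi$, we apply the equivalence to the scalar polynomials $\langle\bar\phi,e\rangle$ with $\|e\|=1$, so that $D$ plays no role.

We have $d\bar\phi(0)=\iota$. By (1) and (2), there is thus a constant $0<r<\rho\wedge1$ such that, for $\|v\|\le r$, both $d\phi(v)$ and $d\bar\phi(v)$ lie in the convex set
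$$\mathcal L=\{L:T\to\mathbb R^D\text{ linear}:\ \|L-\iota\|\le1/2\}.$$
In particular, $\phi-\iota$ is $\frac12$-Lipschitz on $\overline{U_r}$, whence
$$\|\phi(v)-\phi(w)\|\ge\tfrac12\|v-w\|\qquad(v,w\in\overline{U_r}).\tag{3}$$

Set $h_0=(r/4)\wedge\tau$. We claim that
$$M\cap B(0,t)\subset\phi(U_{2t})\qquad(0<t\le h_0).\tag{4}$$
Let $y\in M\cap B(0,t)$. For $\lambda\in[0,1]$, the point $\lambda y$ is within $\|y\|<\tau$ of $M$. So $c(\lambda)=\mathrm{pr}_M(\lambda y)$ is a continuous path in $M$ from $0$ to $y$, and $\|c(\lambda)\|\le2\|y\|<r/2$.

The set $\phi(U_r)$ is open in $M$ by the inverse function theorem, and $\phi(\overline{U_r})$ is compact. By (3), these two sets agree inside $B(0,r/2)$. Hence $\{\lambda:c(\lambda)\in\phi(U_r)\}$ is open and closed in $[0,1]$. It contains $0$, and therefore $1$. Thus $y=\phi(v)$ with $v\in U_r$, and (3) gives $\|v\|\le2\|y\|<2t$. This proves (4).

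By (3), (4) and a change of variables, every bounded Borel function $\psi$ vanishing outside $B(0,t)$ satisfies
$$\int\psi\,dP=t^d\int_{U_2}\psi(\phi(tv))\,J(d\phi(tv))\,g(tv)\,dv.\tag{5}$$
Since $J\le(3/2)^d$ on $\mathcal L$ and $g\le f_{\max}$, taking $\psi=\mathbf 1_{B(0,t)}$ proves (i).

### A.2 Comparison with the polynomial model

Define $\Lambda(y,L)=K(y)J(L)$ on the convex set $\mathbb R^D\times\mathcal L$. This function and its derivatives up to order $m\vee2$ are $O(1)$. Indeed, the quadratic map $L\mapsto L^*L$ sends $\mathcal L$ into the compact set of symmetric $d\times d$ matrices with spectrum in $[1/4,9/4]$, near which $\sqrt{\det}$ is smooth.

For $v\in U_2$ and $0<t\le h_0$, consider the two points of $\mathbb R^D\times\mathcal L$
$$z_t(v)=\big(\phi(tv)/t,\ d\phi(tv)\big),\qquad\bar z_t(v)=\big(\bar\phi(tv)/t,\ d\bar\phi(tv)\big).$$
Formula (5) with $\psi=K(\cdot/t)$ gives the first identity below, and the second defines $G$:
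$$\mathbb E\widehat f_t=\int_{U_2}\Lambda(z_t(v))\,g(tv)\,dv,\qquad G(t)=\int_{U_2}\Lambda(\bar z_t(v))\,\bar g(tv)\,dv.$$

By (1), $\|z_t(v)-\bar z_t(v)\|\lesssim t^{\alpha-1}$ and $|(g-\bar g)(tv)|\lesssim t^\beta$. Since $\Lambda$ is bounded and Lipschitz, and $g$ is bounded,
$$|\mathbb E\widehat f_t-G(t)|\lesssim t^{\alpha-1}+t^\beta.\tag{6}$$

Because $\bar\phi(0)=0$, both $\bar z_t(v)$ and $\bar g(tv)$ are *polynomials in $t$*. Their degrees are bounded, and their coefficients are $O(1)$ by (2). By the chain rule under the integral sign, $G$ is therefore smooth on the closed interval $[0,h_0]$, with $|G^{(m)}|\lesssim1$. Finally $\bar z_0(v)=(v,\iota)$ and $J(\iota)=1$, so
$$G(0)=g(0)\int_TK=f_P(x_0).$$
This proves (ii) for $s=\beta\wedge(\alpha-1)$, and completes the proof of Theorem 3.1. $\square$

### A.3 One more order for radial kernels

Suppose that $\alpha\ge2$ and that $K$ is radial. It suffices to replace $t^{\alpha-1}$ by $t^\alpha$ in (6).

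Fix $t$ and put $W(v)=(\phi-\bar\phi)(tv)/t$, so that $z_t-\bar z_t=(W,dW)=O(t^{\alpha-1})$. By (2), $\bar z_t(v)$ is within $O(t)$ of $(v,\iota)$. So is $z_t(v)$, since $\alpha\ge2$. As $d\Lambda$ is Lipschitz,
$$\Lambda(z_t(v))-\Lambda(\bar z_t(v))=d\Lambda(v,\iota)[W(v),dW(v)]+O(t^\alpha).\tag{7}$$

Let $\pi$ be the orthogonal projection onto $T$. We have $dJ(\iota)[E]=\operatorname{tr}(\pi E)$. Moreover $\nabla K(v)\in T$ for $v\in T$, because $K$ is radial. The linear term in (7) is therefore
$$\langle\nabla K,\pi W\rangle+K\operatorname{tr}(\pi\,dW)=\operatorname{div}_T(K\,\pi W).$$
The field $K\,\pi W$ is $C^1$ with compact support in $U_2$, so this term has integral zero. Now write
$$\begin{aligned}\mathbb E\widehat f_t-G(t)={}&\int_{U_2}\Lambda(z_t)\,(g-\bar g)(tv)\,dv\\&+\int_{U_2}\big(\Lambda(z_t)-\Lambda(\bar z_t)\big)\big(\bar g(tv)-g(0)\big)\,dv\\&+g(0)\int_{U_2}\big(\Lambda(z_t)-\Lambda(\bar z_t)\big)\,dv.\end{aligned}$$
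The first term is $O(t^\beta)$ by (1). The second is $O(t^{\alpha-1}\cdot t)$ by (1) and (2). The third is $O(t^\alpha)$ by (7). This proves (ii) for $s=\beta\wedge\alpha$, and hence Theorem 3.2. $\square$
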